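# A Recursive Rule for Packing Rooted Directed Cuts

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider a finite directed graph $G$ with vertex set $N$, $|N|\ge 2$, a root $r\in N$, and a nonnegative real weight $w(e)$ on each edge $e$. The letters $S,X,Y$ will denote nonempty subsets of $N-r$. An edge *enters* $X$ if its head is in $X$ and its tail is not, and the edges entering $X$ form an *$r$-directed cut*. A *packing* of these cuts is an assignment of numbers $y(X)\ge 0$ such that

$$\sum_{X:\ e\text{ enters }X} y(X)\le w(e)\qquad\text{for every edge } e. \tag{1.1}$$

Its *value* is $\sum_X y(X)$. By an *arborescence* we always mean a spanning tree whose edges are directed away from $r$. An arborescence $B$ has an edge entering each $X$, so adding (1.1) over the edges of $B$ gives

$$\sum_X y(X)\le w(B). \tag{1.2}$$

Fulkerson [7, Theorem 3.1] proved that equality can be attained in (1.2), with integer $y$ when $w$ is integer; see also Bock [2]. This note gives a simpler proof. If some $X$ is entered by no edge, there is no arborescence and $y(X)$ is unrestricted, so both optima are infinite. We assume from now on that every $X$ is entered by an edge.

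The proof in [7] adapts Edmonds' branching algorithm [3], contracting circuits and later expanding them. The theorem also follows from the uncrossing and total unimodularity method of Edmonds and Giles [4]. The simplest earlier proofs known to me are Frank's and Schrijver's. Frank [5] builds a packing greedily, and then selects saturated edges according to the order in which they became saturated. Schrijver [8, Theorem 52.3] uses induction on the total weight. He lowers the weights entering a strong component of the zero-weight subgraph, and modifies the arborescence supplied by induction so that it enters this component once.

These two proofs are short, but, like Fulkerson's, each needs a device to keep the arborescence from entering a weighted set twice. The proof below needs none. It defines $y$ by one recursion, in which an edge entering $S$ is paid for *by subsets of $S$ only*. An arborescence can then be grown from any paid edges, and no set can be charged twice. What remains is to check (1.1), which takes one observation about the intersection of two sets. No circuits, strong components, contractions or edge exchanges occur, and no order of saturation is recorded. Real and integer weights are treated together.

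Treating smaller sets first, the fact that an edge entering an intersection enters one of the two sets, and growing the arborescence from the root are all familiar from Frank's approach, which is the closest to this one. What I believe to be new is the restriction of payments to subsets, and the proof that results. The recursion visits all subsets of $N-r$, so it does not replace the efficient algorithms of [3, 7].

Section 2 deduces the polyhedral theorem of [7] from the packing theorem. The packing theorem itself is proved in Section 3, which uses neither Section 2 nor any cited result.

**2. The blocking polyhedra.** Let the rows of $A$ be the incidence vectors of the arborescences, and let the rows of $C$ be those of the inclusionwise minimal $r$-directed cuts. Put

$$\mathcal A=\{a\ge 0: Ca\ge 1\},\qquad \mathcal C=\{c\ge 0: Ac\ge 1\}.$$

The *blocker* of $\mathcal A$ is the set of $c\ge0$ with $c\cdot a\ge1$ for all $a\in\mathcal A$.

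**Theorem 2.1.** *The blocker of $\mathcal A$ is $\mathcal C$, and the extreme points of $\mathcal A$ are the rows of $A$.*

*Proof.* Given $w\ge0$, take $y$ and $B$ from Theorem 3.1, with $y$ carried by the rows of $C$. For $a\in\mathcal A$ we have $w\cdot a\ge yCa\ge 1\cdot y=w(B)$. Since the rows of $A$ lie in $\mathcal A$,

$$\min_{a\in\mathcal A}w\cdot a=\min_B w(B). \tag{2.1}$$

Thus $w$ is in the blocker of $\mathcal A$ exactly when $Aw\ge1$.

An extreme point of $\mathcal A$ is the unique minimizer over $\mathcal A$ of some $w\cdot a$. Here $w\ge0$, as otherwise there would be no minimum, so by (2.1) the point is a row of $A$.

Conversely, let the incidence vector $b$ of an arborescence $B$ be the midpoint of two points of $\mathcal A$. Both vanish outside $B$. Each edge of $B$ is the only edge of $B$ in some $r$-directed cut, so both points are at least $b$ in every coordinate. Hence both equal $b$. ∎

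The blocking relation is symmetric [6], so $\mathcal A$ is also the blocker of $\mathcal C$.

**3. Construction and example.** For an edge $e$ entering $S$, write

$$p(e,S)=\sum_{X\subseteq S:\ e\text{ enters }X}y(X).$$

Say that $S$ *pays for* $e$ if $e$ enters $S$ and $p(e,S)\ge w(e)$. We define $y$ as follows.

*Taking the sets $S$ in order of increasing size, let $y(S)$ be the least nonnegative number that makes $S$ pay for some edge.*

Explicitly,

$$y(S)=\max\Bigl\{0,\ \min_{e\text{ enters }S}\Bigl(w(e)-\sum_{X\subsetneq S:\ e\text{ enters }X}y(X)\Bigr)\Bigr\}. \tag{3.1}$$

In particular, $y$ is integer if $w$ is.

For an example, take $N=\{r,1,2,3\}$ and edges $(r,1)$, $(r,3)$, $(1,2)$, $(2,1)$, $(2,3)$, $(3,2)$, with respective weights $6,7,1,2,3,4$. The rule gives the following numbers, whose sum is 10.

| $S$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ | $\{1,2,3\}$ |
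|---|---|---|---|---|---|---|---|
| $y(S)$ | 2 | 1 | 3 | 3 | 0 | 0 | 1 |
| an edge paid for | $(2,1)$ | $(1,2)$ | $(2,3)$ | $(3,2)$ | $(2,1)$ | $(1,2)$ | $(r,1)$ |

The edges listed under $\{1,2,3\}$, $\{2,3\}$ and $\{3\}$ form an arborescence of weight 10. We now return to the general case.

*The numbers $y$ form a packing.* Suppose $X$ and $Y$ meet and neither contains the other. An edge paid for by $X\cap Y$ enters one of them, say $X$. The proper subsets of $X$ already supply its full weight, so $y(X)=0$. Hence any two sets of positive weight are nested or disjoint.

Now fix an edge $e$. The sets of positive weight that it enters all contain its head, so they form a chain. If there are none, (1.1) is trivial. Otherwise let $S$ be the largest. The left side of (1.1) is then $p(e,S)$, and this is at most $w(e)$ by (3.1), because $y(S)>0$.

*Some arborescence weighs at most $\sum_X y(X)$.* Put $S_1=N-r$. For $k=1,\dots,|N|-1$, choose any edge $e_k$ paid for by $S_k$, let $v_k$ be its head, and put $S_{k+1}=S_k-v_k$. The tail of $e_k$ is among $r,v_1,\dots,v_{k-1}$, so the chosen edges form an arborescence $B$. A term $y(X)$ occurs in $p(e_k,S_k)$ only if $v_k\in X\subseteq S_k$, that is, only if $v_k$ is the first vertex of $X$ to be removed. Thus it occurs for at most one $k$, and

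$$w(B)\le\sum_k p(e_k,S_k)\le\sum_X y(X). \tag{3.2}$$

By (1.2), equality holds in (3.2), the packing $y$ is maximum, and the arborescence $B$ is minimum. If only minimal cuts are allowed, move the weight of each cut to a minimal cut contained in it. This preserves the edge constraints, the value and integrality. We have proved the theorem.

**Theorem 3.1** (Fulkerson). *For nonnegative edge weights $w$, the maximum value of a packing of $r$-directed cuts equals the minimum weight of a spanning arborescence rooted at $r$. If $w$ is integer, the maximum is attained by an integer packing. Both statements remain true when only inclusionwise minimal cuts are packed.*

The argument also identifies the numbers $y(S)$. Let $f(S)$ be the least weight of a set of edges through which every vertex of $S$ can be reached from $N-S$. (For undirected graphs this is the "optimistic game" of Bergantiños and Vidal-Puga [1].) Starting the removal of vertices at $S$ in place of $N-r$ shows that $f(S)\le\sum_{X\subseteq S}y(X)$. The reverse inequality follows from (1.1), since any such set of edges enters every $X\subseteq S$. By Möbius inversion, the maximum packing constructed above is

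$$y(S)=\sum_{\emptyset\ne X\subseteq S}(-1)^{|S-X|}f(X). \tag{3.3}$$
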